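# The Two-Step Proximal Algorithm Has the Optimal Dimension-Free Deterministic Rate for Separately Smooth Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex-concave saddle point problems on unit balls. The payoff $L$ is bounded on the balls and, on the whole space, is smooth of order $p$ in one variable and of order $q$ in the other, $1\le q\le p\le 2$. Nothing is assumed about mixed derivatives. One query returns the two functions $L(\cdot,v)$ and $L(u,\cdot)$ in full. We prove that the best dimension-free bound on the duality gap after $N$ queries of a deterministic method has order $N^{-(1+q-q/p)/2}$, except for $p=q=2$, where it has order $N^{-1}\log N$. The averaged two-step proximal algorithm of Lyashko and Semenov attains these bounds. In particular, for a payoff that is smooth in one variable and merely Lipschitz in the other, $\varepsilon^{-4/3}$ queries are necessary and sufficient, up to a constant factor.

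**Keywords** Equilibrium problem • Saddle point • Two-step proximal algorithm • Lipschitz-type condition • Oracle complexity • Lower bound

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $U,V$ be their closed unit balls and $C=U\times V$. With a function $L:H_1\times H_2\to\mathbb R$ we associate the bifunction

$$F(x,y)=L(u',v)-L(u,v'),\qquad x=(u,v),\quad y=(u',v').$$

The saddle points of $L$ on $C$ are the solutions of the equilibrium problem [2]

$$\text{find } x\in C \text{ such that } F(x,y)\ge 0\quad\forall\,y\in C. \tag{1}$$

We measure the error of $x=(u,v)\in C$ by the duality gap

$$\operatorname{Gap}(x)=\sup_{z\in C}F(z,x)=\sup_{v'\in V}L(u,v')-\inf_{u'\in U}L(u',v).$$

Proximal methods of extragradient type for (1) go back to [1, 20]. Lyashko and Semenov [12] extended Popov's scheme [19] to equilibrium problems, and their algorithm needs only one new function $F(y_n,\cdot)$ per iteration. Their analysis, like that of [20], rests on the Lipschitz-type condition of Mastroeni [13]:

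$$F(x,y)\le F(x,z)+F(z,y)+a\|x-z\|^2+b\|z-y\|^2. \tag{2}$$

For saddle functions, (2) restricts the coupling between the two variables. Recent methods that solve the players' subproblems separately [3, 10, 11] make a similar assumption: a partial gradient must be Lipschitz in the opponent's variable. This raises two questions. How fast is the algorithm when such conditions are dropped? And could another method make better use of the functions $F(y_n,\cdot)$?

Known lower bounds do not answer the second question. Those of [14, 17] concern gradient oracles. Those of [11, 18, 23] use bilinear couplings, for which a gap of order $1/N$ is attainable. Those of [7, 8] concern matrix games. Moreover, proximal access can improve the exponent in nonsmooth problems, as it does for finite sums [22].

We answer both questions under assumptions on each variable separately. Fix $1\le q\le p\le2$ and suppose that, for all $u,h\in H_1$ and $v,k\in H_2$:

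(A1) $L(\cdot,v)$ is convex and $L(u,\cdot)$ is concave;

(A2) $|L(u+h,v)-2L(u,v)+L(u-h,v)|\le\|h\|^p$;

(A3) $|L(u,v+k)-2L(u,v)+L(u,v-k)|\le\|k\|^q$;

(A4) $|L|\le1$ on $C$.

Condition (A2) holds with $p=1$ if $L(\cdot,v)$ is $\frac12$-Lipschitz. It holds with $p>1$ if $\nabla_uL(\cdot,v)$ is Hölder continuous with exponent $p-1$ and constant $\frac12$. Other constants and radii reduce to these by scaling. A normalization such as (A4) is needed because (A2) and (A3) do not see bilinear terms.

A *query* at $(u,v)\in H_1\times H_2$ returns the two *sections* $L(\cdot,v)$ and $L(u,\cdot)$ as functions on the whole spaces. It therefore supplies partial subgradients, partial proximal points with any step, and exact best responses. A *deterministic method* chooses each query, and its output in $C$, as an arbitrary function of the previous answers.

Put

$$s=1+q-\frac qp\in[1,2].$$

We prove that the optimal dimension-free gap of deterministic methods after $N$ queries has order $N^{-s/2}$ if $s<2$, and order $N^{-1}\log(N+1)$ if $s=2$, that is, if $p=q=2$. The algorithm of [12], with averaging and a suitable constant step, attains it. Some special cases are the following.

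| $(p,q)$ | Order of the number of queries for gap $\varepsilon$ |
|---|---|
| $(p,p)$, $1\le p<2$ | $\varepsilon^{-2/p}$ |
| $(p,1)$ | $\varepsilon^{-2p/(2p-1)}$ |
| $(2,1)$ | $\varepsilon^{-4/3}$ |
| $(2,2)$ | $\varepsilon^{-1}\log(1/\varepsilon)$ |

For $(p,q)=(2,1)$, subgradient methods need order $\varepsilon^{-2}$ steps even when $L$ does not depend on $u$ [14]. Thus one smooth player is enough for proximal steps to improve the exponent.

The upper bound combines the basic inequality of [12] with two known ideas. One is the doubling argument behind Marchaud's inequality and the classical theorems on separate smoothness [5, 9]. The other is the treatment of Hölder conditions as inexact Lipschitz conditions [15, 16, 21].

The lower bound is the main contribution. It uses a resisting oracle [14], a chain that is revealed one link at a time [4], and the game "guess the larger number" (see [6]). Cutoffs spread over a logarithmic range of scales also appear in [17]. The new ingredient is a smooth convex-concave function on the whole space for which even a complete section reveals only one link.

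## 2 The Algorithm

For a continuous convex function $g$ write

$$\operatorname{prox}_g x=\operatorname{argmin}_{y\in C}\Big\{g(y)+\tfrac12\|y-x\|^2\Big\}.$$

The point $x^+=\operatorname{prox}_gx$ satisfies

$$2\big(g(x^+)-g(z)\big)\le\|x-z\|^2-\|x-x^+\|^2-\|x^+-z\|^2\qquad\forall\,z\in C. \tag{3}$$

We use the algorithm of [12] with an averaged output.

**Algorithm 1.** Choose $\lambda>0$ and set $x_1=y_0=0$. For $n=1,\dots,N$ let

$$\begin{cases}y_n=\operatorname{prox}_{\lambda F(y_{n-1},\cdot)}x_n,\\ x_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_n.\end{cases}$$

Return $\bar y_N=\frac1N\sum_{n=1}^Ny_n$.

The point $x_{N+1}$ is needed only in the analysis. Hence $\bar y_N$ is computed from the $N$ queries $y_0,\dots,y_{N-1}$. Each step splits into one convex problem for each player.

## 3 Convergence Results

In this section $L$ satisfies (A1)–(A4), and $c$ denotes constants that depend only on $p$ and $q$. For $0<\rho\le2$ put

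$$\omega(\rho)=\rho^s\quad\text{if }s<2,\qquad\omega(\rho)=\rho^2\log(4/\rho)\quad\text{if }s=2.$$

We first show that separate smoothness controls the coupling.

**Lemma 1.** *For $(u,v)\in C$ let*

$$M(h,k)=L(u+h,v+k)-L(u+h,v)-L(u,v+k)+L(u,v).$$

*If $\|h\|,\|k\|\le\rho\le2$, then $|M(h,k)|\le c\,\omega(\rho)$.*

*Proof.* By (A2), $|L(2u,v)|\le2|L(u,v)|+|L(0,v)|+\|u\|^p$ for all $u,v$, and a similar bound holds in the second variable. So (A4) gives $|L|\le c$ on the product of the balls of radius 16. This settles the case $\rho>1$.

Let $\rho\le1$. The two second differences of $L$ that make up $M(2h,k)-2M(h,k)$ have the same sign, by (A1). The same is true in the second variable. Hence, for all $h,k$,

$$|M(2h,k)-2M(h,k)|\le\|h\|^p,\qquad|M(h,2k)-2M(h,k)|\le\|k\|^q.$$

For $X=2^i\rho$ and $Y=2^j\rho$ consider the number $2^{-i-j}M(2^ih,2^jk)$. Doubling $X$ changes it by at most $\rho^2X^p/(XY)$, and doubling $Y$ changes it by at most $\rho^2Y^q/(XY)$.

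Start from $X=Y=\rho$. Double $X$ if $X^p\le Y^q$, and double $Y$ otherwise. Stop as soon as $Y>1$.

During the initial run of doublings of $X$ we have $Y=\rho$ and $X\le\rho^{q/p}$. The total change is at most $\rho\sum X^{p-1}\le c\rho^s$. Indeed, the sum is geometric if $p>1$, and it has one term if $p=q=1$.

After this run the ratio $X^p/Y^q$ stays in $(\frac14,4]$. There are at most three steps for each value of $Y$, and each causes a change of at most $16\rho^2Y^{s-2}$. The sum over $Y=2^j\rho\le1$ is at most $c\,\omega(\rho)$.

At the end $1<Y\le2$ and $\frac14<X\le8$, so the final number is at most $c\rho^2$ in absolute value. □

**Lemma 2.** *There is a constant $c_0=c_0(p,q)$ such that, for every $N\ge1$ and $a=c_0N\omega(N^{-1/2})$,*

$$F(x,y)\le F(x,z)+F(z,y)+a\Big(\|x-z\|^2+\|z-y\|^2+\frac1N\Big)\qquad\forall\,x,y,z\in C. \tag{4}$$

*Proof.* Write $x=(u_x,v_x)$, and similarly for $y$ and $z$. With $M$ based at $z$,

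$$F(x,y)-F(x,z)-F(z,y)=M(u_y-u_z,\,v_x-v_z)-M(u_x-u_z,\,v_y-v_z).$$

Let $\rho$ be the largest norm of the four increments, so that $\rho^2\le\|x-z\|^2+\|z-y\|^2$. Since $\omega$ increases and $\omega(\rho)/\rho^2$ does not increase,

$$\omega(\rho)\le N\omega(N^{-1/2})\,(\rho^2+1/N).$$

Now apply Lemma 1. □

Take $\lambda=1/(6a)$ and $z\in C$. Apply (3) to $x_{n+1}$ with test point $z$, and to $y_n$ with test point $x_{n+1}$. Adding the two inequalities and using $F(z,y_n)=-F(y_n,z)$, we get

$$\begin{aligned}2\lambda F(z,y_n)\le{}&\|x_n-z\|^2-\|x_{n+1}-z\|^2-\|x_n-y_n\|^2-\|y_n-x_{n+1}\|^2\\&+2\lambda\big\{F(y_{n-1},x_{n+1})-F(y_{n-1},y_n)-F(y_n,x_{n+1})\big\}.\end{aligned}$$

Estimate the braces by (4), and use $\|y_{n-1}-y_n\|^2\le2\|y_{n-1}-x_n\|^2+2\|x_n-y_n\|^2$. This gives

$$2\lambda F(z,y_n)\le A_n-A_{n+1}+\frac1{3N},\qquad A_n=\|x_n-z\|^2+\frac23\|y_{n-1}-x_n\|^2.$$

Here $A_1=\|z\|^2\le2$. Summation and the convexity of $F(z,\cdot)$ yield $F(z,\bar y_N)\le7a/N$. We have proved the following theorem.

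**Theorem 1.** *Let $L$ satisfy (A1)–(A4) in arbitrary real Hilbert spaces. Then Algorithm 1 with $\lambda=\big(6c_0N\omega(N^{-1/2})\big)^{-1}$ gives*

$$\operatorname{Gap}(\bar y_N)\le7c_0\,\omega(N^{-1/2}).$$

## 4 Optimality Results

We now build functions on which no deterministic method does better. In this section $c$ denotes absolute constants.

The information will be hidden in a path of a large tree. Each player's vector is split into an auxiliary part, which decreases along every branch, and a residual. The payoff is the value of a game between the auxiliary parts.

### 4.1 The construction

Fix an integer $n\ge2$, numbers $\ell\ge1$, $\alpha_0,\beta_0\in(0,1]$ and $\theta\in(0,1/n]$, and an integer $m>2n/\theta^2$. Take the rooted tree of depth $n$ in which every inner vertex has $m$ children. Let $\mathbb R^d$ have one basis vector $e_i$ for each non-root vertex $i$. Denote by $K(\alpha_0)$ the polytope of nonnegative vectors whose coordinates do not increase from parent to child, where the root is given the value $\alpha_0$.

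The *hidden data* are a path $i_1,\dots,i_n$ descending from the root and vectors $f_1,\dots,f_n$ with $\|f_j-e_{i_j}\|\le\theta$.

For $u,v\in\mathbb R^d$, $\xi\in K(\alpha_0)$ and $\eta\in K(\beta_0)$ define sequences indexed by $0,\dots,n$. We set $\mu_0=\nu_0=0$ and

$$\alpha_j=\xi_{i_j},\quad\mu_j=\langle f_j,u\rangle-\alpha_j,\qquad\beta_j=\eta_{i_j},\quad\nu_j=\langle f_j,v\rangle-\beta_j\qquad(1\le j\le n).$$

The following quantities do not involve the hidden data:

$$\sigma=\|u-\xi\|^2+\theta\|u\|^2,\quad\tau=\|v-\eta\|^2+\theta\|v\|^2,\quad w=\sigma+\tau,\quad r=\sqrt{1+w}.$$

Since $\|\mu\|\le\|u-\xi\|+\theta\sqrt n\,\|u\|$ and $\theta n\le1$, we have

$$\|\mu\|^2\le2\sigma,\qquad\|\nu\|^2\le2\tau. \tag{5}$$

For sequences $x,y$ put $(Dx)_k=x_{k-1}-x_{k+1}$, with $x_{-1}=x_{n+1}=0$, and

$$B(x,y)=\sum_{k=1}^n(x_{k-1}y_k-x_ky_{k-1})=\sum_{k=0}^n(Dx)_k\,y_k.$$

This form is skew-symmetric, and $|B(x,y)|\le2\|x\|\|y\|$. If $x$ is nonincreasing with values in $[0,1]$, then $(Dx)_k\ge0$ for $k\ge1$ and $\sum_{k\ge1}(Dx)_k\le2$. For such $x$ we have $|B(x,y)|\le3\max_k|y_k|$, and

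$$|B(x,y)|\le2\|y\|,\qquad B(x,y)^2\le2\sum_{k\ge1}(Dx)_k\,y_k^2\qquad\text{if }y_0=0. \tag{6}$$

These facts apply to $\alpha$, $\beta$ and their coordinatewise squares $\alpha^2,\beta^2$. If $\alpha_0=\beta_0=1$ and $\alpha,\beta$ are read as tail probabilities of two random integers, then $B(\alpha,\beta)$ is the expected payoff in "guess the larger number".

Let

$$\psi(y,z)=\frac{2yz(y-z)}{\sqrt{y^2+z^2}},\qquad\psi(0,0)=0.$$

This function is positively homogeneous of degree two and smooth outside the origin, so its gradient is Lipschitz. Moreover,

$$\psi(y,z)=-\psi(z,y),\qquad\psi(y,0)=0,\qquad\partial_z\psi(y,0)=2|y|.$$

Define

$$\begin{aligned}P_0&=B(\alpha+\mu,\beta+\nu),\\ P_1&=B(\alpha,\nu)-B(\beta,\mu)+\sum_{|j-k|=1}\psi(\mu_j,\nu_k),\\ P_2&=B(\alpha,\nu)^2-B(\beta,\mu)^2-B(\alpha^2,\beta)-B(\alpha,\beta^2).\end{aligned}$$

With $\chi=(1-w/\ell)_+^2$, set

$$\varphi_0=\chi\Big(4+\log\frac{1+\ell}{r^2}\Big),\qquad\varphi_1=\frac{6\chi}{r},\qquad\varphi_2=\frac{\chi}{r^2},\qquad W=\sum_{i=0}^2\varphi_iP_i.$$

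The term $P_0$ is the game that we wish to hide. The term $P_2$ supplies the curvature needed to switch this game off as $w$ grows. The term $P_1$ keeps the auxiliary parts away from vertices that have not been discovered.

The function $W$ vanishes for $w\ge\ell$. For $w<\ell$, regarding $\varphi_i$ as functions of $w$, we have

$$|P_i|\le cr^2,\qquad|\varphi_i'|\le c\sqrt\chi\,r^{-2-i},\qquad|\varphi_i''|\le c\,r^{-4-i}. \tag{7}$$

The first bound follows from (5) and (6). For the others put $x=r^2/(1+\ell)\in(0,1)$, and use $1/\ell\le2x/r^2$ and $x(4+\log(1/x))\le4$. In the same way,

$$|W|\le c\ell,\qquad r\varphi_0\le c\sqrt\ell,\qquad\Big|\sum_i\varphi_i'P_i\Big|\le c. \tag{8}$$

Let $\kappa\ge5$ be an absolute constant that exceeds the constants $c$ in (8) and in (11), (12) below. Those estimates concern only $W$, which does not involve $\kappa$. Put $\delta=4\kappa\sqrt{\theta\ell}$ and

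$$\Phi(\sigma)=\begin{cases}\kappa\sigma,&\sigma\le\ell,\\ \kappa\,(2\sqrt{\ell\sigma}-\ell),&\sigma\ge\ell.\end{cases}$$

Finally, define

$$J(u,\xi;v,\eta)=W+\Phi(\sigma)-\Phi(\tau)+\delta\sum_i(\xi_i-\eta_i),$$

$$G(u,v)=\min_{\xi\in K(\alpha_0)}\ \max_{\eta\in K(\beta_0)}J(u,\xi;v,\eta). \tag{9}$$

Exchanging $(u,\xi,\alpha_0)$ with $(v,\eta,\beta_0)$ changes the sign of $J$. We refer to this as *symmetry*.

### 4.2 Three properties of $G$

**Lemma 3.** *The function $J$ is convex in $(u,\xi)$ and concave in $(v,\eta)$, and $G$ is convex-concave. The second differences of $G$ in either variable, with increment $h$, are at most $8\kappa\min\{\|h\|^2,\sqrt\ell\,\|h\|\}$ in absolute value. Moreover,*

$$|G(u,v)|\le\kappa\ell+4\kappa\sqrt\ell\,(\|u\|+\|v\|).$$

*Proof.* The function $J$ has a locally Lipschitz gradient. So convexity can be checked from second derivatives along segments, which exist almost everywhere. We denote derivatives along a segment by dots. If $w<\ell$, $|\dot w|\le cr\rho$ and $|\ddot w|\le c\rho^2$ for some number $\rho$, then (7) gives

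$$|\dot\varphi_i|\le c\sqrt\chi\,\rho\,r^{-1-i},\qquad|\ddot\varphi_i|\le c\rho^2r^{-2-i}. \tag{10}$$

*Step 1: convexity.* Let $(u,\xi)$ move along a segment, with $(v,\eta)$ fixed. Put

$$\rho^2=\|\dot u-\dot\xi\|^2+\theta\|\dot u\|^2,\qquad E=\sum_{k\ge1}(D\beta)_k\,\dot\alpha_k^2+B(\dot\alpha,\nu)^2.$$

Then $\ddot w=2\rho^2$ and $|\dot w|\le2r\rho$, so (10) applies. As in (5), $\|\dot\mu\|^2\le2\rho^2$. The vector $\dot\alpha$ is not controlled by $\rho$, but it enters the estimates only through $E$. Indeed, $\dot\alpha_0=0$ and $0\le(D\beta^2)_k\le2(D\beta)_k$ for $k\ge1$. Hence (5) and (6) give

$$|\dot P_0|+|\dot P_1|\le c(\sqrt E+r\rho),\qquad|\dot P_2|\le cr(\sqrt E+\rho),$$

$$\ddot P_0=0,\qquad|\ddot P_1|\le c\rho^2,\qquad\ddot P_2=2E-2B(\beta,\dot\mu)^2\ge2E-c\rho^2.$$

By the product rule, (7) and (10), for $w<\ell$,

$$\ddot W\ge\frac{2\chi E}{r^2}-c\rho\,\frac{\sqrt{\chi E}}{r}-c\rho^2\ge-c\rho^2. \tag{11}$$

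The function $\Phi(\sigma)$ is a convex nondecreasing function of the norm $\sqrt\sigma$, so it is convex in $(u,\xi)$. Its second derivative equals $2\kappa\rho^2$ where $w<\ell$. Elsewhere $W$ vanishes. Thus $J$ is convex in $(u,\xi)$, and by symmetry it is concave in $(v,\eta)$.

By the minimax theorem, the two operations in (9) can be interchanged. Partial maximization preserves concavity, and so does a pointwise minimum. Hence $G$ is concave in $v$. Using the other order, we see that it is convex in $u$.

*Step 2: smoothness.* Now let $(u,\eta)$ move, with $(\xi,v)$ fixed, and put $\rho^2=\|\dot u\|^2+\|\dot\eta\|^2$. Again (10) applies. The sequences $\alpha$ and $\beta+\nu$ are constant, and $\|\dot\mu\|,\|\dot\beta\|,\|\dot\nu\|\le2\rho$. Therefore

$$|\dot P_0|+|\dot P_1|\le cr\rho,\quad|\dot P_2|\le cr^2\rho,\qquad\ddot P_0=0,\quad|\ddot P_1|\le c\rho^2,\quad|\ddot P_2|\le cr^2\rho^2.$$

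Together with (7), (8) and (10), this gives, for $w<\ell$,

$$|\dot W|\le c\sqrt\ell\,\rho,\qquad|\ddot W|\le c\rho^2. \tag{12}$$

The second derivative of $\Phi(\sigma)$ is at most $4\kappa\|\dot u\|^2$. That of $-\Phi(\tau)$ is nonpositive, and equals $-2\kappa\|\dot\eta\|^2$ where $w<\ell$. So $J-3\kappa\|u\|^2$ is jointly concave in $(u,\eta)$. Maximizing in $\eta$ and then minimizing in $\xi$, we find that $G(\cdot,v)-3\kappa\|\cdot\|^2$ is concave. Hence the second differences of $G(\cdot,v)$ lie in $[0,6\kappa\|h\|^2]$.

The gradient of $\Phi(\sigma)$ in $u$ has norm at most $2\sqrt2\,\kappa\sqrt\ell$. By (12), $J$ is $4\kappa\sqrt\ell$-Lipschitz in $u$, and hence so is $G$. The corresponding statements in $v$ follow by symmetry.

Finally, testing (9) with $\xi=0$ and with $\eta=0$ gives $|G(0,0)|\le\sup|W|\le\kappa\ell$. □

Let $T_t$ be the set consisting of $i_t$ and all its descendants. Call a vector $v$ *blind from level $t$* if

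$$\langle f_j,v\rangle=0\quad\text{for }j\ge t,\qquad|v_i|\le\theta\|v\|\quad\text{for }i\in T_t.$$

**Lemma 4.** *If $v$ is blind from level $t$, then the whole section $G(\cdot,v)$ is given by a formula in which only the hidden data $(i_j,f_j)$ with $j\le t$ occur. The same holds for $G(u,\cdot)$ if $u$ is blind from level $t$.*

*Proof.* By symmetry it suffices to treat $v$. If $\theta\|v\|^2\ge\ell$, then $W=0$ for all $u,\xi,\eta$, and no hidden data occur at all. So assume $\theta\|v\|^2<\ell$. Then $|v_i|\le\sqrt{\theta\ell}$ on $T_t$.

Fix $u$, $\xi$ and $\eta\in K(\beta_0)$. Write $\eta=\eta^\circ+\gamma$, where $\eta^\circ$ vanishes on $T_t$ and $\gamma\ge0$ vanishes outside $T_t$. Then $\eta^\circ\in K(\beta_0)$. We claim that

$$J(u,\xi;v,\eta)\le J(u,\xi;v,\eta^\circ). \tag{13}$$

By concavity, it is enough to show that the derivative of $J$ at $\eta^\circ$ in the direction $\gamma$ is nonpositive.

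At $\eta^\circ$ we have $\beta_k=\nu_k=0$ for $k\ge t$. Also $\dot\beta=g$ and $\dot\nu=-g$, where $g_k=\gamma_{i_k}\ge0$ for $k\ge t$ and $g_k=0$ for $k<t$. Clearly $\dot P_0=0$. Note that $B(\alpha,g)\ge0$, $B(\alpha^2,g)\ge0$ and

$$|B(g,\mu)|\le\sum_kg_k\big(|\mu_{k-1}|+|\mu_{k+1}|\big).$$

Since $\partial_z\psi(y,0)=2|y|$,

$$\dot P_1=-B(\alpha,g)-B(g,\mu)-2\sum_kg_k\big(|\mu_{k-1}|+|\mu_{k+1}|\big)\le-B(\alpha,g)-|B(g,\mu)|.$$

By (5) and (6), $|B(\alpha,\nu)|\le3r$ and $|B(\beta,\mu)|\le3r$. Since $\beta_kg_k=0$ for every $k$,

$$\dot P_2=-2B(\alpha,\nu)B(\alpha,g)-2B(\beta,\mu)B(g,\mu)-B(\alpha^2,g)\le6r\big(B(\alpha,g)+|B(g,\mu)|\big).$$

Hence $\varphi_1\dot P_1+\varphi_2\dot P_2\le0$.

It remains to account for the change of $\tau$. We have $|\dot\tau|=2|\langle v,\gamma\rangle|\le2\sqrt{\theta\ell}\,\sum_i\gamma_i$. By (8) and $0\le\Phi'\le\kappa$,

$$\dot J\le2\kappa|\dot\tau|-\delta\sum_i\gamma_i\le0.$$

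This proves (13).

Thus the maximum in (9) may be restricted to vectors $\eta$ that vanish on $T_t$. For these, $\beta_k=\nu_k=0$ for all $k\ge t$. Then $P_0,P_1,P_2$ involve only terms with indices at most $t$. □

**Lemma 5.** *Let $u^*=\alpha_0\sum_je_{i_j}$ and $v^*=\beta_0\sum_je_{i_j}$. Suppose that $\theta$ is small enough, depending only on $n,\ell,\alpha_0,\beta_0$. If $\langle f_n,\hat u\rangle=\langle f_n,\hat v\rangle=0$, then*

$$G(\hat u,v^*)-G(u^*,\hat v)\ge2\alpha_0\beta_0\log(1+\ell).$$

*Proof.* By symmetry it suffices to show that $G(\hat u,v^*)\ge\alpha_0\beta_0\log(1+\ell)$. Choose $\eta=v^*$ in (9), and let $\xi$ be arbitrary. Then $\beta$ is the constant sequence $\beta_0$, and

$$\|\nu\|\le\theta n,\qquad\tau\le\theta n,\qquad\Phi(\tau)+\delta\sum_i\eta_i\le\kappa\theta n+\delta n.$$

Denote by $o(1)$ quantities that tend to zero with $\theta$, uniformly in $\xi$, $\hat u$, $m$ and the hidden data. If $\sigma\ge\ell$, then $W=0$ and $J\ge\kappa\ell-o(1)$.

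Let $\sigma<\ell$. Then $(\alpha,\mu,\beta,\nu,w)$ ranges over a bounded set of dimension depending only on $n$, and $W$ is a fixed continuous function of these variables. So we may replace $\nu$ and $\tau$ by zero at a cost of $o(1)$.

For constant $\beta$ we have $B(x,\beta)=\beta_0(x_0-x_n)$. Also $\mu_n=-\alpha_n$. Therefore

$$P_0=\alpha_0\beta_0,\qquad P_1=\beta_0\alpha_n\ge0,$$

$$P_2=-\beta_0^2\alpha_n^2-\beta_0(\alpha_0^2-\alpha_n^2)-\beta_0^2(\alpha_0-\alpha_n)\ge-3\alpha_0\beta_0.$$

It follows that

$$J\ge\alpha_0\beta_0\Gamma(\sigma)+\kappa\sigma-o(1),\qquad\Gamma(\sigma)=\Big(1-\frac\sigma\ell\Big)^2\Big(1+\log\frac{1+\ell}{1+\sigma}\Big).$$

On $[0,\ell]$ we have $|\Gamma'|\le1+2(1+\log(1+\ell))/\ell<5\le\kappa$. Also $\kappa\ell\ge\Gamma(0)$. So in both cases

$$J\ge\alpha_0\beta_0\big(1+\log(1+\ell)\big)-o(1),$$

which proves the claim for small $\theta$. □

### 4.3 The lower bound

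Given $N\ge1$, put $n=N+1$ and $\beta_0=1$. Choose the remaining parameters as follows:

$$\ell=1,\quad\alpha_0=n^{\frac q{2p}-\frac12}\quad\text{if }s<2;\qquad\qquad\ell=n,\quad\alpha_0=1\quad\text{if }s=2.$$

Take $\theta$ as in Lemma 5, and define

$$L(u,v)=\frac{G\big(\alpha_0\sqrt n\,u,\ \sqrt n\,v\big)}{9\kappa\,n^{q/2}}.$$

In both cases $(\alpha_0\sqrt n)^p=(\sqrt n)^q=n^{q/2}$. If $s<2$, we combine Lemma 3 with $\min\{y^2,y\}\le\min\{y^p,y^q\}$ for $y\ge0$. If $s=2$, we use the quadratic bound of that lemma. In either case $L$ satisfies (A1)–(A4) for every choice of the hidden data.

The sections of $L$ and $G$ determine each other. So we may regard a method as querying $G$, with feasible balls of radii $\alpha_0\sqrt n$ and $\sqrt n$. These balls contain $u^*$ and $v^*$.

Fix a deterministic method. Denote its queries by $(u_t,v_t)$, $1\le t\le N$, and its output by $(u_n,v_n)$. We choose the hidden data while the method runs.

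When $(u_t,v_t)$ has been announced, let $\Pi_t$ be the orthogonal projection onto the span of $u_1,v_1,\dots,u_t,v_t$. Since $\sum_i\|\Pi_te_i\|^2\le2n$, fewer than $m$ vertices satisfy $\|\Pi_te_i\|>\theta$. Hence some child of $i_{t-1}$, or of the root if $t=1$, has no such vertex in its subtree. Take this child as $i_t$, and put

$$f_t=e_{i_t}-\Pi_te_{i_t}.$$

Then $\|f_t-e_{i_t}\|\le\theta$.

Every $f_j$ with $j\ge t$ will be orthogonal to $u_t$ and $v_t$. For $i\in T_t$ we have $|(v_t)_i|=|\langle\Pi_te_i,v_t\rangle|\le\theta\|v_t\|$, and likewise for $u_t$. So both vectors are blind from level $t$, whatever happens later.

We answer query $t$ by the formulas of Lemma 4. They use only data that have already been chosen, and they give the exact sections of the final function $G$.

At the end $f_n$ is orthogonal to the output. By Lemma 5, the gap of the output for $L$ is at least

$$\frac{2\alpha_0\log(1+\ell)}{9\kappa\,n^{q/2}}.$$

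This equals $\frac{2\log2}{9\kappa}\,n^{-s/2}$ if $s<2$, and $\frac2{9\kappa}\,n^{-1}\log(1+n)$ if $s=2$. Combining this with Theorem 1, we arrive at the main result.

**Theorem 2.** *Let $1\le q\le p\le2$ and $s=1+q-q/p$. For $N\ge1$ put*

$$\varepsilon_N=N^{-s/2}\quad\text{if }(p,q)\ne(2,2),\qquad\varepsilon_N=\frac{\log(N+1)}N\quad\text{if }p=q=2.$$

*There are an absolute constant $c_1>0$ and a constant $c_2=c_2(p,q)$ with the following properties.*

1. *For every $N$ there is a dimension $d$ such that, for every deterministic method making $N$ queries in $\mathbb R^d\times\mathbb R^d$, some function $L$ satisfying (A1)–(A4) makes the gap of its output at least $c_1\varepsilon_N$.*
2. *In arbitrary real Hilbert spaces, Algorithm 1 with the step of Theorem 1 makes $N$ queries and returns a point with gap at most $c_2\varepsilon_N$, for every $L$ satisfying (A1)–(A4).*

*Remark 1.* The lower bound remains valid for $N$ rounds of $k$ simultaneous queries, for any fixed $k$. One takes $m>2nk/\theta^2$ and includes all queried points in the span.

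*Remark 2.* Under (2), the argument of Section 3 gives a gap of order $(a+b)/N$. So Theorem 2 shows that Lipschitz continuity of each partial gradient in its own variable, together with (A4), does not imply (2) with uniform constants. The resulting logarithmic loss cannot be avoided by any deterministic method in this model.

## 5 Conclusion and Future Work

We have determined, up to constant factors, the dimension-free deterministic complexity of saddle point problems satisfying (A1)–(A4) when each query returns two complete sections. The two-step proximal algorithm is optimal for every pair of smoothness orders. In the worst case, two proximal steps per query achieve the same order of accuracy as any other use of the sections.

The lower bound has two restrictions. It concerns deterministic methods, and its dimension grows at least exponentially with $N$. We do not know whether randomization helps when the sections are returned exactly, or whether the same exponents hold in dimension polynomial in $N$.

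The step in Theorem 1 depends on $p$, $q$ and $N$. It would be useful to have an adaptive rule with the same guarantees, and to find the corresponding exponents for Bregman distances.
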